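# Polynomial-time Learning of Multi-index Classifiers under Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification under Tsybakov noise, where the label may be almost uninformative on a small, adversarially chosen part of the feature space. Polynomial-time algorithms for this model have been limited to halfspaces through the origin. We give one for Bayes classifiers that depend on a fixed number of linear projections of an isotropic log-concave vector. The decision boundary may be curved, may have corners and may separate several classes. We need it to have thin neighborhoods and to be Hölder-differentiable at a few points whose normals span the relevant directions. The algorithm recovers the Bayes classifier to error $\epsilon$ in time polynomial in the dimension and $1/\epsilon$. In particular, it learns multiclass affine classifiers with a fixed number of non-negligible classes. We also show that Hölder differentiability cannot be weakened to continuous differentiability: for one fixed $C^1$ boundary in the plane, no statistical query algorithm has polynomial complexity.

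## 1 Introduction

In classification, one observes labeled examples and seeks a rule close to the Bayes classifier. The difficulty depends on how often the most likely label is nearly tied with another. The Tsybakov condition [20, 23] bounds the probability of such near-ties and leaves the noise otherwise arbitrary. It is a standard assumption in statistical learning theory, but the procedures analyzed under it usually minimize the empirical 0–1 loss, which is intractable in high dimension.

Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [8] gave the first polynomial-time algorithm in this model, for a single halfspace through the origin. Faster algorithms followed [17, 24] for the same class. This leaves open whether richer Bayes classifiers can be learned in polynomial time. Natural examples are multiclass linear rules, intersections of halfspaces and small neural networks. All are *multi-index* classifiers: they depend on the input through a few linear projections.

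The algorithm of [8] uses the fact that the label, multiplied by the true linear function, has nonnegative conditional mean at every point. A curved boundary resembles a hyperplane locally, but this inequality fails in a thin strip around the tangent plane. Under Tsybakov noise, the labels in the strip can be noiseless while those around it are almost random. The strip can therefore outweigh the local signal by a large power of the current accuracy.

We suppress the strip by working with a fixed odd power of the unknown linear function. An online gradient method finds a region where this power correlates only weakly with the label. In that region, the lowest eigenvectors of a reweighted second-moment matrix reveal the normal direction.

The paper makes three contributions.

*(a) A polynomial-time learner:* Under Tsybakov noise with any exponent and any isotropic log-concave marginal, we learn regular multi-index Bayes classifiers in time $\mathrm{poly}(d,1/\epsilon)$. The link function is unknown to the learner.

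*(b) Concrete classes:* The result covers multiclass affine classifiers whose classes have probability bounded below, including biased halfspaces. For Gaussian features it also covers every fixed semialgebraic link, such as a ReLU network or an oblique decision tree, and every fixed convex set.

*(c) A lower bound for rougher boundaries:* We construct a fixed $C^1$ boundary for which statistical query learning has superpolynomial complexity, even when the link is known.

**Related work.** For homogeneous halfspaces, [10] runs in quasi-polynomial time and [8] in time $(d/\epsilon)^{O(1/\alpha)}$, where $\alpha$ is the Tsybakov exponent. Biased Gaussian halfspaces are treated in [9] under Massart noise. The algorithm there for flip rates approaching $1/2$ has complexity $O_\epsilon(1)d^{O(\log(1/\epsilon))}$. The recent paper [21] also notes that the polynomial-time Tsybakov results concern homogeneous halfspaces.

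Efficient learners for multi-index models and affine halfspaces under adversarial labels [5, 6, 25] approximate the optimal risk up to a multiplicative factor. This does not identify the Bayes classifier. Polynomial regression [12] attains the optimal risk up to $\epsilon$, but its exponent of $d$ grows as $\epsilon$ decreases.

Several of our tools have precedents. Online learning with reweighted examples appears in [8, 10], and with bands in [24]. The spectrum of a label-weighted second-moment matrix is used in [8]. Our reweighting is modeled on filtering in robust statistics [7]. Our initialization grows a subspace from moments, as in [5], using polynomials adapted to a Poincaré inequality, as in [16]. The lower bound follows the moment-matching method of [4, 9, 11].

Section 2 sets out the model, and Section 3 describes the algorithm. Section 4 states its guarantee, and Section 5 states the lower bound. Section 6 contains the proofs, and Section 7 concludes.

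## 2 Classification framework

The learner receives independent copies of $(X,Y)\in\mathbb R^d\times\{1,\dots,M\}$, where $M\ge2$. Let $\eta_a(x)=\mathbb P(Y=a\mid X=x)$, let $h^*$ be a Bayes classifier, and set
$$\Delta(x)=\eta_{h^*(x)}(x)-\max_{a\ne h^*(x)}\eta_a(x),\qquad \mathcal E(h)=\mathbb P(h(X)\neq Y)-\mathbb P(h^*(X)\ne Y).$$
We write $\Pi_V$ for the orthogonal projection onto a subspace $V$, and $\varphi_V$ for the density of $\Pi_VX$ on $V$. For a function $F$, put $\|F\|_2=(\mathbb EF^2)^{1/2}$.

Fix $k\ge1$, $A\ge1$, $\alpha\in(0,1)$ and $\lambda,\rho\in(0,1]$, and let $\kappa=(1-\alpha)/\alpha$.

**Assumption 1 (Log-concave features).** $X$ is log-concave, with mean zero and identity covariance.

**Assumption 2 (Tsybakov noise).** $\mathbb P(\Delta(X)\le t)\le At^{1/\kappa}$ for all $t>0$.

**Assumption 3 (Multi-index rule with a thin boundary).** We have $h^*(x)=g(Ux)$, where $U\in\mathbb R^{k\times d}$ has unit rows $u_1,\dots,u_k$. For all $t\in(0,1]$,
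$$\mathbb P\big(g\text{ is not constant on }UX+[-t,t]^k\big)\le t^\lambda/\rho .$$

**Assumption 4 (Flat boundary points).** Let $W=\operatorname{span}(u_1,\dots,u_k)$. For each $i$ there are a point $x_i\in W$ and labels $a_i\ne b_i$ with two properties. First, $\varphi_W\ge\rho$ on the ball of radius $\rho$ about $x_i$. Second, whenever $s:=\|U(x-x_i)\|_\infty\le\rho$,
$$h^*(x)=a_i\ \text{ if }\ \langle u_i,x-x_i\rangle>s^{1+\lambda}/\rho,\qquad h^*(x)=b_i\ \text{ if }\ \langle u_i,x-x_i\rangle<-s^{1+\lambda}/\rho .$$

Thus $u_i$ is the normal to the boundary at $x_i$. If a link has $k$ Hölder-differentiable boundary points with independent normals, a linear change of its variables gives this form. The rows of $U$ are also allowed to be linearly dependent.

The learner knows only $(k,M,A,\alpha,\lambda,\rho)$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on these parameters and may change from line to line. Running time is measured in real arithmetic, with eigendecompositions at polynomial cost. The facts (F1)–(F4) on log-concave measures are stated in Appendix A.

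Since $\mathcal E(h)\ge\mathbb E[\Delta(X)\mathbf 1\{h\ne h^*\}]$, Assumption 2 gives
$$\mathbb P(h(X)\ne h^*(X))\ge\epsilon\quad\Longrightarrow\quad\mathcal E(h)\ge\frac\epsilon2\Big(\frac{\epsilon}{2A}\Big)^{\kappa}.\tag{1}$$

**Proposition 1.** *Assumptions 3 and 4 hold, after changing $h^*$ on a null set, in both of the following cases.*

*(i) $X$ satisfies Assumption 1, and $h^*(x)=\arg\max_a s_a(x)$ for affine functions $s_1,\dots,s_M$, each of which is the strict maximum with probability at least $\gamma$. Here $k,\lambda,\rho$ depend only on $M$ and $\gamma$.*

*(ii) $X$ is standard Gaussian, and $h^*(x)=g_0(U_0x)$, where $U_0$ has orthonormal rows. The link $g_0$ is not almost everywhere constant, and it either has semialgebraic level sets or is the indicator of a convex set. Here $k,\lambda,\rho$ depend only on $g_0$.*

*Proof.* The proof is in Section 6.1. ∎

## 3 Spectral refinement algorithm

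Call a matrix $\hat U$ *$R$-accurate* if its rows satisfy $\|\hat u_j-u_j\|\le R$ for all $j$. The learner maintains a list of matrices, one of which is accurate. It starts from the list in the next lemma.

**Lemma 1 (Initialization).** *Under Assumptions 1–4, for every $R_0\in(0,1)$ there is a constant $C$, depending also on $R_0$, with the following property. In time $Cd^C$ one can compute a list of matrices, with rows of norm at most one, that contains an $R_0$-accurate matrix with probability at least $3/4$.*

*Proof.* The proof is in Section 6.2. ∎

The exponent in Lemma 1 depends on $R_0$, so we use the lemma only at a constant accuracy. The main step improves accuracy $R$ to $R^{1+\omega}$ with an exponent independent of $R$.

Let $K$ be the least integer such that $K\ge2(\kappa(k+1)+1)/\lambda$ and $K+1$ is a power of two. Then $K\ge3$ is odd. Define the constants
$$\omega=\frac{\lambda}{8(K+1)},\qquad N=(1+\kappa)(k+1)+K,\qquad m=\Big\lceil\frac{N+K+3}{\omega}\Big\rceil,$$
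and the scale-dependent parameters
$$H=\log^{4K}(1/R),\qquad r=H^3R,\qquad\sigma=R^{\lambda/2},\qquad\iota=R^{N+K+2}.$$

Algorithm 1 refines one row of $\hat U$. It receives a guess $\hat z$ for $Ux_i$ and a guess $(a,b)$ for $(a_i,b_i)$. Every estimate below is an average over a fresh sample, with target error $\iota/(4m)$ in Euclidean or operator norm. A *net of $V$* means an $(R^{1+\omega}/2)$-net of the unit ball of $V$, contained in that ball.

> **Algorithm 1: Refine$(\hat U,R,i,\hat z,a,b)$**
>
> 1. If $d\le m$, return a net of $\mathbb R^d$.
> 2. *Features.* Let $\Psi(x)$ be a basis of the polynomials of degree at most $K$, orthonormal on a fresh sample. Put
> $$\tilde Y=\mathbf 1\{Y=a\}-\mathbf 1\{Y=b\},\qquad B=\{x:\|\hat Ux-\hat z\|_\infty\le r\},$$
> $$\hat\ell(x)=\frac{\langle\hat u_i,x\rangle-\hat z_i}{r},\qquad\Phi=(\Psi,\hat\ell\Psi,\dots,\hat\ell^{K-1}\Psi),\qquad Q_w=\hat\ell^K+\langle w,\Phi\rangle .$$
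> 3. Set $w_1=0$. For $n=1,\dots,\lceil\sigma^{-2}\rceil$:
>    - *Band.* Let $q_n(x)=\mathbf 1\{x\in B,\ |Q_{w_n}(x)|\le\sigma\}$.
>    - *Gradient estimation.* Let $\zeta_n$ estimate $\mathbb E[\tilde Yq_n\Phi]$. Put $v_n=\zeta_n/\|\zeta_n\|$, or any unit vector if $\zeta_n=0$.
>    - *Candidates.* For each of $p^{(1)}=q_nQ_{w_n}/\sigma$ and $p^{(2)}=q_n\operatorname{clip}_{[-1,1]}(\langle v_n,\Phi\rangle/H)$, add a net of Filter$(p^{(\cdot)})$ to the output.
>    - *Update.* Let $w_{n+1}$ be the projection of $w_n+\sigma v_n$ onto $\{w:\|w\|\le H^{-2}\}$.

> **Algorithm 2: Filter$(p)$**
>
> Write $\bar X=(X,1)$. Repeat the following at most $\lceil8H/\iota\rceil+1$ times, returning $\{0\}$ if the limit is exhausted.
>
> 1. *Matrix estimation.* Let $\hat\Sigma_K$ estimate $\mathbb E[\tilde Yp\,\Psi\Psi^\top]$, and let $\hat\Sigma$ estimate $\mathbb E[\tilde Yp\,\bar X\bar X^\top]$. Let $\hat\Sigma_0$ be the leading $d\times d$ block of $\hat\Sigma$, and $\hat\tau$ its last diagonal entry. Let $\Pi$ project onto the $m$ lowest eigenvectors of $\hat\Sigma_0$.
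> 2. If $\hat\Sigma_K$ has a unit eigenvector $v$ with eigenvalue below $-\iota$, set $F=\langle v,\Psi\rangle^2$.
> 3. Otherwise, if $\operatorname{tr}(\Pi\hat\Sigma_0)<R^{2\omega}\hat\tau-\iota$, set $F(x)=\|\Pi x\|^2-R^{2\omega}$.
> 4. If neither test applies, return the span of the $m$ lowest eigenvectors of $\hat\Sigma$, with the last coordinate deleted.
> 5. Replace $p$ by $p\cdot\operatorname{clip}_{[0,1]}(1-F/H)$.

**Lemma 2 (Refinement).** *Under Assumptions 1–4, there is a constant $R_0>0$ such that the following holds for all $R\le R_0$. Algorithm 1 runs in time $(d/R)^C$ and returns at most $R^{-C}$ vectors. Suppose that $\hat U$ is $R$-accurate, $\|\hat z-Ux_i\|_\infty\le R$ and $(a,b)=(a_i,b_i)$. Then, with probability at least $1-R$, some returned vector is within $R^{1+\omega}$ of $u_i$.*

*Proof.* The proof is in Section 6.3. ∎

The learner tries all guesses, keeps all candidates, and repeats with $R^{1+\omega}$ in place of $R$. Since $\log(1/R)$ grows geometrically, the list remains of polynomial size. At the end it fits a histogram rule on $\hat UX$ for each candidate and returns the rule with the smallest empirical error.

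## 4 Main results

**Definition 1 ($\epsilon$-recovery).** A classifier $\hat h$ is an $\epsilon$-recovery of $h^*$ if $\mathbb P(\hat h(X)\ne h^*(X))\le\epsilon$.

An $\epsilon$-recovery also has excess risk at most $\epsilon$.

**Theorem 1 (Polynomial-time recovery).** *There are a constant $C=C(k,M,A,\alpha,\lambda,\rho)$ and an algorithm with the following guarantee. Under Assumptions 1–4, for all $\epsilon,\delta\in(0,1/2)$, the algorithm uses at most*
$$C\,(d/\epsilon)^C\log^C(2/\delta)$$
*examples and operations, and returns an $\epsilon$-recovery of $h^*$ with probability at least $1-\delta$.*

*Proof.* The proof is in Section 6.4. ∎

Combining Theorem 1 with Proposition 1(i) gives the following.

**Corollary 1 (Multiclass affine classifiers).** *Fix $M,\gamma,A,\alpha$. Under every isotropic log-concave marginal, $M$-class affine Bayes classifiers whose decision regions all have probability at least $\gamma$ can be $\epsilon$-recovered under Tsybakov noise in time $\mathrm{poly}(d,1/\epsilon)$.*

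**Remark 1.** Only the Bayes rule is assumed to be low-dimensional. The conditional probabilities $\eta_a$ may depend on all $d$ coordinates and need not be continuous.

**Remark 2.** The exponent $C$ is large, and the part coming from Lemma 1 is obtained by compactness. For statistical query algorithms, some dependence of the exponent on $\rho$ or $\gamma$ is necessary. Gaussian halfspaces of bias $\gamma$ with Massart noise already have complexity $d^{\Omega(\log(1/\gamma))}$ [9].

## 5 Continuously differentiable boundaries

Assumption 4 requires the boundary to approach its tangent plane at rate $s^{1+\lambda}$. We show that rate $o(s)$ does not suffice. A statistical query (SQ) algorithm [13] with tolerance $\tau$ adaptively chooses functions $\psi(x,y)\in[-1,1]$ and receives $\mathbb E\psi(X,Y)$ up to an adversarial error $\tau$.

**Theorem 2 (A hard $C^1$ boundary).** *There are a $C^1$ function $\Gamma:\mathbb R\to\mathbb R$ with $|\Gamma'|\le1$ and numbers $\epsilon_1,\epsilon_2,\ldots>0$ with the following property. Consider the binary problems with $X\sim\mathcal N(0,I_d)$, unknown orthonormal vectors $u_1,u_2$, and*
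$$h^*(x)=\operatorname{sign}\big(\langle u_2,x\rangle-\Gamma(\langle u_1,x\rangle)\big),\qquad\mathbb P(\Delta(X)\le t)\le e^{-1/t}\quad(0<t<1/4).$$
*For every $j$ and all sufficiently large $d$, any SQ algorithm that returns an $\epsilon_j$-recovery with probability $2/3$ on all these problems uses tolerance below $d^{-j/8}$ or more than $2^{d^{1/5}}$ queries.*

*Proof.* The proof is in Section 6.5. ∎

**Remark 3.** These problems satisfy Assumptions 1 and 3. They satisfy Assumption 2 for every $\alpha$, with $A$ depending only on $\alpha$. Since $\epsilon_j$ does not depend on $d$, no SQ algorithm has complexity $\mathrm{poly}(d,1/\epsilon)$. For any fixed graph with a bounded Hölder-continuous derivative, Theorem 1 gives polynomial time.

## 6 Proofs

### 6.1 Proof of Proposition 1

**Part (i).** Constants here depend only on $M$ and $\gamma$. Work in the span $W$ of the gradients $\nabla(s_a-s_b)$, which has dimension less than $M$. Put $L_{ab}=(s_a-s_b)/\|\nabla(s_a-s_b)\|$.

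By (F1), some level set $D=\{\varphi_W\ge c\}$ has probability at least $1-\gamma/2$ and diameter at most $C$. Each decision region meets $D$ in a convex set of volume at least $c$. This intersection therefore contains a ball $\mathbb B(y_a,c_1)$ of constant radius. In particular, $L_{ab}(y_a)\ge c_1$.

The set on which three given scores tie is empty or has codimension at least two. Otherwise one score would be a convex combination of the other two, and would never be the strict maximum.

Fix $a\ne b$. Move $y_b$ by at most $c_1/4$ so that the vector $e$ from $y_a$ to the new point satisfies $|\langle\nabla L_{a'b'},e\rangle|\ge c$ for every pair $a'\neq b'$. Then translate this segment by at most $c_1/4$ so that it stays at distance at least $c$ from every triple tie. Both choices are possible for small $c$, because the excluded displacements lie in at most $M^3$ slabs of width $2c$. The $(c_1/2)$-neighborhood of the resulting segment lies in $D$.

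Along the segment, the maximizer changes at most $M-1$ times. At a change from $a'$ to $b'$, the slope of the maximum increases by $\langle\nabla(s_{b'}-s_{a'}),e\rangle\ge c\|\nabla(s_{b'}-s_{a'})\|$. The increases sum to $\langle\nabla(s_b-s_a),e\rangle\le C\|\nabla(s_b-s_a)\|$. By telescoping, $L_{ba}$ is a combination of these $L_{b'a'}$ with coefficients in $[0,C]$.

Let the $x_i$ be the crossing points obtained from all pairs, repeated if necessary so that $k=M^3$. Let $a_i,b_i$ be the labels that meet at $x_i$, and let $u_i=\nabla L_{a_ib_i}$. Every $L_{ab}$ is then an affine function of $Ux$ that is $C$-Lipschitz in $\|\cdot\|_\infty$, and the $u_i$ span $W$. Use these affine functions on $\mathbb R^k$, with $L_{ba}=-L_{ab}$, to define $g$ as the label that strictly wins all pairwise comparisons, or $1$ if there is none. Each $L_{ab}(X)$ has density at most one, so Assumption 3 holds with $\lambda=1$.

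It remains to check Assumption 4. A disk of constant radius about $x_i$ in the hyperplane $\{L_{a_ib_i}=0\}$ contains no triple tie. Hence it lies in the closed regions of both $a_i$ and $b_i$. Its convex hulls with $y_{a_i}$ and with $y_{b_i}$ together contain a ball $\mathbb B(x_i,c_2)$.

Let $b'$ be a third label. Choose a constant $t>0$ such that $x=(1-t)x_i+ty_{b'}$ lies in this ball. One of $L_{a_ib'}$ and $L_{b_ib'}$ is nonnegative at $x$, and both are at most $-c_1$ at $y_{b'}$. So one of them is at least $tc_1$ at $x_i$. It stays positive at all $x'$ with $\|U(x'-x_i)\|_\infty\le\rho$, for a small constant $\rho$. At such points no third label is a maximizer, and the sign of $\langle u_i,x'-x_i\rangle$ decides between $a_i$ and $b_i$.

**Part (ii).** Call $z$ *flat* with unit normal $\nu$ if, near $z$, the link takes two distinct constant values on the two sets $\{z':\pm\langle\nu,z'-z\rangle>C_z\|z'-z\|^2\}$. The level sets of $g_0$ have locally finite perimeter, and almost every point of their reduced boundaries is flat. This follows from smooth stratification in the semialgebraic case and from Alexandrov's theorem in the convex case.

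If a vector $v\neq0$ is orthogonal to all flat normals, the indicator of each level set has zero distributional derivative along $v$. We may then replace $g_0$ by its restriction to a generic translate of $v^\perp$, which is a link of the same type. After repeating this reduction, there are flat points $z_1,\dots,z_k$ whose normals $\nu_i$ form a basis of the domain. Taking $u_i=U_0^\top\nu_i$ and $x_i=U_0^\top z_i$ gives Assumption 4 for every $\lambda\le1$.

For a convex set, the $t$-neighborhood of the boundary has Gaussian measure $O(t)$ [1]. In the semialgebraic case the boundary lies in the zero set of a nonzero polynomial $F$, of degree $n$ say. A point $z$ within distance $t\le1$ of it satisfies $|F(z)|\le Ct(1+\|z\|)^n$. The Carbery–Wright bound $\mathbb P(|F|\le s\|F\|_2)\le Cns^{1/n}$ [3] and the Gaussian tail show that this event has probability $O(t^{1/(2n)})$. Assumption 3 follows. ∎

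### 6.2 Proof of Lemma 1

We first show that a projection which misses part of some $u_i$ cannot support a good classifier.

**Lemma 3.** *For every $\beta\in(0,1)$ there is $c(\beta)>0$ with the following property. If $V$ is a subspace and $\|(I-\Pi_V)u_i\|\ge\beta$ for some $i$, then every classifier that is a function of $U\Pi_Vx$ has excess risk at least $c(\beta)$.*

*Proof.* Both the classifier and $h^*$ depend only on the projection of $x$ onto $W'=W+\Pi_VW$, which has dimension at most $2k$. Let $v\in W'$ be the unit vector along $(I-\Pi_V)u_i$. Then $U\Pi_Vv=0$ and $\langle u_i,v\rangle\ge\beta$.

By (F1) and Assumption 4, $\|x_i\|\le C$. Hence $\varphi_W((1+c_1)x_i)\ge\rho$ for a small constant $c_1$. This value is the integral of $\varphi_{W'}$ over a fiber. The exponential bound in (F1) gives a point $y'$ of that fiber with $\varphi_{W'}(y')\ge c$. The point $y=y'/(1+c_1)$ projects to $x_i$. Log-concavity and the lower bound near the origin in (F1) give $\varphi_{W'}\ge c$ on a ball $\mathbb B(y,c_2)$.

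Choose $s>0$ with $2s\le\min(c_2,\rho)$ and $(2s)^{1+\lambda}/\rho<s\beta/2$. For $e\in W'$ with $\|e\|\le s\beta/2$, Assumption 4 gives $h^*(y+e+sv)=a_i$ and $h^*(y+e-sv)=b_i$. The classifier takes the same value at these two points. Integrating over $e$ bounds its disagreement with $h^*$ below by a constant depending on $\beta$. Now apply (1). ∎

In the next lemma, $C_J$ depends only on $J$.

**Lemma 4.** *Let $E$ be a subspace of dimension $n\ge1$, and let $\vartheta\in(0,1]$. Let $F$ be $\mathbf 1\{Y=a\}$ times a product of at most $J$ unit linear forms in $X$. There is a subspace $V(F)\subset E$ of dimension at most $C_J\vartheta^{-2}\log^J(2n)$ such that*
$$\Big|\operatorname{Cov}\Big(F,\prod_{l=1}^j\langle v_l,X\rangle\Big)\Big|\le C_J\vartheta$$
*for all $j\le J$ and all $v_l\in E\cap V(F)^\perp$ of norm at most one. It can be computed, with failure probability $\delta'$, in time $(2d/(\vartheta\delta'))^{C_J}$.*

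*Proof.* Define symmetric tensor-valued polynomials $\mathsf A_j$ on $E$ by
$$\frac{e^{\langle\theta,x\rangle}}{\mathbb Ee^{\langle\theta,X\rangle}}=\sum_{j\ge0}\frac{\langle\mathsf A_j(x),\theta^{\otimes j}\rangle}{j!}\qquad(\theta\in E\text{ small}).$$
Then $\mathbb E\mathsf A_j(\Pi_EX)=0$ for $j\ge1$. For a symmetric tensor $S$ with slices $S_l$, we have $\partial_l\langle\mathsf A_j,S\rangle=j\langle\mathsf A_{j-1},S_l\rangle$. Induction with (F3) gives
$$\|\langle\mathsf A_j(\Pi_EX),S\rangle\|_2\le j!\,(C\log2n)^{j/2}\|S\|_{\rm F}.$$
By Cauchy–Schwarz, $T_j=\mathbb E[F\mathsf A_j(\Pi_EX)]$ satisfies $\|T_j\|_{\rm F}^2\le C_J\log^J(2n)$ for $j\le J$. The generating function also gives
$$\mathbb E[F\langle\theta,X\rangle^j]=\sum_{l=0}^j\binom jl\langle T_l,\theta^{\otimes l}\rangle\,\mathbb E\langle\theta,X\rangle^{j-l}.\tag{2}$$
Thus each entry of $T_j$ is a fixed polynomial in boundedly many moments. By (F2) and Chebyshev's inequality, empirical moments yield $\hat T_j$ with $\|\hat T_j-T_j\|_{\rm F}\le\vartheta$ within the stated time.

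Flatten $\hat T_j$ into an $n\times n^{j-1}$ matrix. Let $V(F)$ be spanned by its left singular vectors with singular value above $\vartheta$, over $1\le j\le J$. The Frobenius bound gives the dimension bound. For $\theta$ in the unit ball of $E\cap V(F)^\perp$ and $1\le l\le J$, we have $|\langle T_l,\theta^{\otimes l}\rangle|\le2\vartheta$. Since $T_0=\mathbb EF$, identity (2) gives $|\operatorname{Cov}(F,\langle\theta,X\rangle^j)|\le C_J\vartheta$. Polarization completes the proof. ∎

**Lemma 5.** *For every $\beta\in(0,1)$ there are $\beta_1\in(0,1)$ and $C$, depending also on $\beta$, with the following property. Given an $n$-dimensional subspace $E$ within distance $\beta_1$ of every $u_i$, one can compute in time $Cd^C$, with probability at least $7/8$, a subspace of dimension at most $C\log^C(2n)$ within distance $\beta$ of every $u_i$.*

*Proof.* We fix the constants $t,\beta_1,J,\beta_2$ below, in this order.

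Start with $V_0=\{0\}$. Obtain $V_{l+1}$ by adding to $V_l$ the spaces $V(F)$ of Lemma 4, with $\vartheta=\beta_2(1+\dim V_l)^{-J}$. Here $F$ ranges over the products of a label indicator and a monomial of degree at most $J$ in orthonormal coordinates of $\Pi_{V_l}X$. Return the space reached after $\lceil k/\beta_1^2\rceil$ steps. The number of steps is constant, so the bounds on dimension, time and failure probability follow from Lemma 4 and a union bound.

Since $\|U\|_{\rm F}^2=k$, some step $l$ has $\|U(\Pi_{V_{l+1}}-\Pi_{V_l})\|_{\rm F}\le\beta_1$. Put
$$Z_1=U\Pi_{V_l}X,\qquad Z_2=U(\Pi_E-\Pi_{V_{l+1}})X.$$
Then $\mathbb E\|UX-Z_1-Z_2\|^2\le(k+1)\beta_1^2$. Let $Z_2'$ be a copy of $Z_2$ independent of $(X,Y)$.

A monomial of degree at most $J$ in $Z_1$ expands into the coordinate monomials above, with coefficients of total absolute value at most $(1+\dim V_l)^J$. Hence, for every label $a$ and every monomial $P$ of degree at most $J$,
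$$\big|\mathbb E[\mathbf 1\{Y=a\}P(Z_1,Z_2)]-\mathbb E[\mathbf 1\{Y=a\}P(Z_1,Z_2')]\big|\le C_J\beta_2.$$

For $J$ large and then $\beta_2$ small, this forces the laws of $(Y,Z_1,Z_2)$ and $(Y,Z_1,Z_2')$ to be within $\beta_1$ in the bounded-Lipschitz metric. Indeed, these laws live on $\{1,\dots,M\}\times\mathbb R^{2k}$ and have uniformly exponential tails by (F2). A sequence of counterexamples would have weak subsequential limits that are distinct, have exponential tails and have equal moments. That is impossible.

Let $\chi_a(z)=\min\{1,\operatorname{dist}_\infty(z,\{g\ne a\})/t\}$. This function is $(1/t)$-Lipschitz and is at most $\mathbf 1\{g(z)=a\}$. Assumption 3 gives $\mathbb E\chi_Y(UX)\ge\mathbb P(Y=h^*(X))-t^\lambda/\rho$. Therefore
$$\mathbb P\big(Y=g(Z_1+Z_2')\big)\ge\mathbb E\chi_Y(Z_1+Z_2')\ge\mathbb P(Y=h^*(X))-\frac{t^\lambda}{\rho}-\frac{(\sqrt{k+1}+2)\beta_1}{t}.$$
Choose $t$ and then $\beta_1$ so that the two losses sum to less than $c(\beta)$. For some fixed value of $Z_2'$, we obtain a function of $Z_1$ with excess risk below $c(\beta)$. Lemma 3 shows that $V_l$ is within $\beta$ of every $u_i$. ∎

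**Proof of Lemma 1.** Let $\beta_1$ be the constant of Lemma 5 for $\beta=R_0/2$. Apply Lemma 5 to $E=\mathbb R^d$ with target accuracy $\beta_1$. Apply it again to the resulting space with target accuracy $R_0/2$. The final dimension is at most $C(\log\log(16d))^C$; we abort if it is larger. An $(R_0/2)$-net of the unit ball of this space has at most $Cd$ points. Output all $k$-tuples of net points. ∎

### 6.3 Proof of Lemma 2

We may assume $d>m$. Throughout, $R$ is below a sufficiently small constant. A quantity is *negligible* if it is $O(R^j)$ for every fixed $j$. All asymptotic notation is uniform in $d$.

By (F2), a polynomial of degree at most $2K$ and $L^2$ norm at most $C$ exceeds $cH$ in absolute value with probability at most $C\exp(-c\log^2(1/R))$. This is negligible. By Cauchy–Schwarz, a function with $L^2$ norm at most $R^{-C}$ has negligible integral over an event of negligible probability.

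**Step 1: Sampling and running time.** The entries of the empirical Gram matrix of an $L^2$-orthonormal polynomial basis are averages of variables of bounded variance, by (F2). With $(d/R)^C$ examples, Chebyshev's inequality gives
$$\tfrac12\|v\|^2\le\mathbb E\langle v,\Psi(X)\rangle^2\le2\|v\|^2\quad\text{for all }v,\tag{3}$$
except with probability $R/2$.

Given (3) and the past, every entry estimated later also has variance at most $C$. There are at most $(d/R)^C$ such entries. Polynomial sample sizes therefore make all estimates accurate to $\iota/(4m)$, except with further probability $R/2$. We assume these events from now on. The iteration limits, and the fact that all nets have dimension at most $m$, give the bounds on time and output size.

**Step 2: Local geometry.** Put $\ell(x)=\langle u_i,x-x_i\rangle/r$ and $f(x)=\mathbb E[\tilde Y\mid X=x]$. Since $\|x_i\|\le C$, we have $\|\ell\|_2\le C/R$. Outside an event of negligible probability,
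$$\|(\hat UX-\hat z)-U(X-x_i)\|_\infty\le2HR\le r/20.\tag{4}$$
Let $\xi=4r^\lambda/\rho=R^{\lambda-o(1)}$. When $X\in B$ and (4) holds, we have $|\ell|\le2$, and Assumption 4 gives
$$|\ell(X)|>\xi\quad\Longrightarrow\quad f(X)\operatorname{sign}\ell(X)\ge\Delta(X).\tag{5}$$

Define $S=\{y\in W:\|Uy\|_\infty\le2r\}$ and $S_\pm=x_i\pm\frac{3r}4u_i+\frac1{16}S$. Under (4), $X\in B$ implies $\Pi_WX\in x_i+S$. Also, $\Pi_WX\in S_\pm$ implies $X\in B$, $\pm\ell\ge\frac12$ and $\pm\hat\ell\ge\frac12$. Log-concavity and boundedness of $\varphi_W$ give
$$\varphi_W\big(x_i\pm\tfrac{3r}4u_i+\tfrac y{16}\big)\ge\varphi_W(x_i+y)^{1/16}\,\varphi_W\big(x_i\pm\tfrac{4r}5u_i\big)^{15/16}\ge c\,\varphi_W(x_i+y).$$
Hence $\mathbb P(\Pi_WX\in S_\pm)\ge c\,\mathbb P(\Pi_WX\in x_i+S)\ge cr^k$. It follows that
$$\mathbb P(B)\ge R^k,\qquad\mathbb P\big(\pm\ell\ge\tfrac12,\ \pm\hat\ell\ge\tfrac12\ \big|\ B\big)\ge c.\tag{6}$$
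The set $B$ is convex, so the law of $X$ given $B$ is log-concave. By (6), $\ell$ has conditional variance at least $c$. By (F1), its conditional density is at most $C$.

**Step 3: Every band carries signal.** For each fixed $w$, (3) and (F2) show that $|\langle w,\Phi\rangle|\le H\|w\|$ on $B$, outside an event of negligible probability. If $\|w\|\le H^{-2}$, this gives $|Q_w-\hat\ell^K|\le1/H$. Since $K$ is odd, (6) yields $\mathbb P(0<\pm Q_w<2\mid B)\ge c$. By Lemma 6 in Appendix A, the indicator $q$ of $B\cap\{|Q_w|\le\sigma\}$ satisfies
$$\mathbb Eq\ge c\sigma\,\mathbb P(B)\ge cR^{k+1/2}.$$

For a small constant $c_1$, the event $B\cap\{|\ell|\le c_1\sigma\}$ has probability at most $\mathbb Eq/4$. The event $\{\Delta\le R^{\kappa(k+1)}\}$ has probability at most $AR^{k+1}\le\mathbb Eq/8$. The failure of (4) also has probability at most $\mathbb Eq/8$. As $c_1\sigma>\xi$, (5) gives
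$$G:=\mathbb E\big[q\,|f|\,|\ell|^K\big]\ge\tfrac12R^{\kappa(k+1)}(c_1\sigma)^K\,\mathbb Eq\ge R^N.\tag{7}$$

By (5), $G-\mathbb E[\tilde Yq\ell^K]$ is at most $2\xi^K\mathbb Eq$ plus a negligible term. The choice of $K$ gives $(\xi/\sigma)^K\le R^{\kappa(k+1)+1-o(1)}$. Comparing with (7),
$$\mathbb E[\tilde Yq\ell^K]\ge G/2.\tag{8}$$
This is where the high power removes the effect of curvature.

**Step 4: One band has a good starting weight.** The affine function $e=\ell-\hat\ell$ satisfies $\|e\|_2\le2H^{-3}$. Expanding $(\hat\ell+e)^K$ shows that $\ell^K=Q_{w^*}$ for some $w^*$. By (F2) and (3), $\|w^*\|\le CH^{-3}\le H^{-2}$.

Projection onto the ball does not increase the distance to $w^*$, so
$$\|w_{n+1}-w^*\|^2\le\|w_n-w^*\|^2-2\sigma\langle v_n,w^*-w_n\rangle+\sigma^2.$$
Summing over the $\lceil\sigma^{-2}\rceil$ rounds gives a round $n$ with $\langle v_n,w^*-w_n\rangle\le\sigma$. Fix this round, and let $q=q_n$ and $G$ be as in Step 3.

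Write $\tau(p)=\mathbb E[\tilde Yp]$. By (8),
$$G/2\le\mathbb E[\tilde YqQ_{w_n}]+\langle\mathbb E[\tilde Yq\Phi],w^*-w_n\rangle\le\sigma\tau(p^{(1)})+\sigma\|\zeta_n\|+\iota.$$
The clipping in $p^{(2)}$ has negligible effect, so $\|\zeta_n\|=\langle\zeta_n,v_n\rangle\le H\tau(p^{(2)})+2\iota$. Since $3\iota\le G/4$, one of the two starting weights satisfies
$$|p|\le q,\qquad\tau(p)\ge\frac{G}{8\sigma H}\ge R^N.\tag{9}$$

**Step 5: The filter stops and preserves (9).** Whenever Algorithm 2 updates $p$, the accuracy of its estimates gives $\mathbb E[\tilde YpF]\le-\iota/2$. The new weight $p'$ satisfies $|p'|\le|p|$ and
$$\tau(p')\ge\tau(p)+\frac{\iota}{2H}-\frac{\mathbb E(-F)_++\mathbb E(F-H)_+}{H}.$$
The polynomial $F$ has degree at most $2K$ and norm at most $C$, so $\mathbb E(F-H)_+$ is negligible. If $F$ is a square, then $(-F)_+=0$. In the other case, (F1) in dimension $m$ gives
$$\mathbb E(-F)_+\le\mathbb P(\|\Pi X\|<R^\omega)\le CR^{\omega m}\le\iota/8.$$
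Each update therefore increases $\tau(p)$ by at least $\iota/(4H)$. Since $|\tau(p)|\le1$, the filter stops within its iteration limit. Let $p$ be the final weight and put $\tau=\tau(p)$. Then (9) still holds.

**Step 6: The normal lies near the lowest eigenvectors.** The first stopping condition and (3) give $\mathbb E[\tilde YpP^2]\ge-4\iota\,\mathbb EP^2$ for every polynomial $P$ of degree at most $K$. Thus the functional
$$\mathcal L(P)=\mathbb E[(\tilde Yp+4\iota)P]$$
is nonnegative on the squares of these polynomials. It satisfies $\tau\le\mathcal L(1)\le2\tau$.

We have $|p|\le q$, and $|\ell|\le2$ on $B$ under (4). Also $\iota\,\mathbb E\ell^{K+1}\le CR^{N+1}$. By (7) and (9),
$$\mathcal L(\ell^{K+1})\le3G\le24\sigma H\tau.$$
Cauchy–Schwarz for $\mathcal L$ gives $\mathcal L(\ell^j)^2\le\mathcal L(1)\mathcal L(\ell^{2j})$. Applying this for $j=2,4,\dots,(K+1)/2$ yields
$$\mathbb E[\tilde Yp\ell^2]\le\mathcal L(\ell^2)\le2\tau(24\sigma H)^{2/(K+1)}=\tau R^{8\omega-o(1)}.$$

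Put $\bar u=(u_i,-\langle u_i,x_i\rangle)$. Then $\langle\bar u,\bar X\rangle=r\ell(X)$ and $\|\bar u\|\le C$. Since $\iota\le R^5\tau$ and $8\omega\le1/4$,
$$\bar u^\top\hat\Sigma\bar u\le\tau R^{2+8\omega-o(1)}.\tag{10}$$

By isotropy and the positivity of $\mathcal L$, we have $\hat\Sigma\succeq-5\iota I$. By the second stopping condition, the $m$-th smallest eigenvalue of $\hat\Sigma_0$ is at least $(R^{2\omega}\hat\tau-\iota)/m\ge R^{2\omega}\tau/(2m)$. Cauchy interlacing gives the same lower bound for the $(m+1)$-th smallest eigenvalue of $\hat\Sigma$. If $\bar V$ is the span of the $m$ lowest eigenvectors of $\hat\Sigma$, then
$$\bar u^\top\hat\Sigma\bar u\ge\frac{R^{2\omega}\tau}{2m}\operatorname{dist}(\bar u,\bar V)^2-5\iota\|\bar u\|^2.$$
Together with (10), this gives $\operatorname{dist}(\bar u,\bar V)\le R^{1+3\omega-o(1)}\le R^{1+\omega}/2$. Deleting the last coordinate does not increase distances. The net of the returned space therefore contains a point within $R^{1+\omega}$ of $u_i$. ∎

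### 6.4 Proof of Theorem 1

Put $R_n=R_0^{(1+\omega)^n}$. Choose the constant $R_0$ small enough for Lemma 2 and so that $k\sum_nR_n\le1/4$. Start with the list from Lemma 1.

At stage $n$, process each matrix $\hat U$ in the list as follows. For each $i$, run Algorithm 1 with $R=R_n$, for every label pair and every $\hat z$ in a grid of spacing $R_n$ in $[-C,C]^k$. Here $C$ bounds the norms $\|x_i\|$. Merge the outputs for each $i$, and replace $\hat U$ by all matrices whose $i$-th row comes from the $i$-th merged set.

Stage $n$ multiplies the list size by at most $R_n^{-C}$. If the old list contains an $R_n$-accurate matrix, the new list contains an $R_{n+1}$-accurate matrix with probability at least $1-kR_n$. Only the $k$ calls with correct inputs need to succeed.

Define
$$\epsilon'=\frac\epsilon2\Big(\frac{\epsilon}{2A}\Big)^\kappa,\qquad t=\Big(\frac{\rho\epsilon'}8\Big)^{1/\lambda},$$
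and stop at the first $n$ with $4kR_n^2/t^2\le\epsilon'/8$. Then $R_n\ge c\epsilon^C$. Moreover,
$$\prod_{j<n}R_j^{-C}\le R_n^{-C/\omega},$$
so the list size and the running time are at most $C(d/\epsilon)^C$. The final list contains an $R_n$-accurate matrix with probability at least $1/2$. Merging $\lceil\log_2(2/\delta)\rceil$ independent runs raises this probability to $1-\delta/2$.

Cover $[-L,L]^k$, where $L=\sqrt{8k/\epsilon'}$, by disjoint cubes of side $t$, and treat the remainder of $\mathbb R^k$ as one more cell. Let $\mathcal H$ consist of the classifiers obtained by choosing $\hat U$ from the list and assigning a label to each cell of $\hat Ux$.

Take an accurate $\hat U$ and label each cube by the value of $g$ at its center. This classifier agrees with $h^*$ unless one of three events occurs:

- $\|\hat UX\|_\infty>L$;
- $\|(\hat U-U)X\|_\infty>t/2$;
- $g$ is not constant on $UX+[-t,t]^k$.

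By Chebyshev's inequality and Assumption 3, each has probability at most $\epsilon'/8$.

Empirical risk minimization over $\mathcal H$ takes a majority vote in each cell for each candidate matrix. By Hoeffding's inequality, $C(\epsilon')^{-2}\log(4|\mathcal H|/\delta)$ fresh examples bring the minimizer within $\epsilon'/2$ of the best risk in $\mathcal H$, with probability at least $1-\delta/2$. This sample size is polynomial, because the number of cells is at most $C\epsilon^{-C}$. The excess risk is then below $\epsilon'$, and (1) completes the proof. ∎

### 6.5 Proof of Theorem 2

Use labels $\pm1$, so that $\Delta(x)=|\mathbb E[Y\mid X=x]|$. Define
$$\Gamma(t)=\sum_{j\ge1}2^{-j}r_j\sin(t/r_j),\qquad g(z)=\operatorname{sign}(z_2-\Gamma(z_1)).$$
Write $\Gamma_{<j}$ for the sum of the first $j-1$ terms. Below we define $T_j\ge1$ and $c_j\in(0,1/4)$ that depend only on $j$. Starting with $r_0=1$, choose $r_j>0$ successively so that
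$$r_j\le r_{j-1}/32,\qquad r_j(j+2)^2\pi^2\sup|\Gamma_{<j}''|\le2^{-j}/8,\qquad r_jT_j\le e^{-1/c_j}.\tag{11}$$
The differentiated series converges uniformly, so $\Gamma\in C^1$ and $|\Gamma'|\le1$.

Fix $j$ and let $\theta=r_j$. Split $x=(z,x')\in\mathbb R^2\times\mathbb R^{d-2}$. For a $2\times(d-2)$ matrix $V$ with orthonormal rows, put
$$y=\sqrt{1-\theta^2}\,z,\qquad s=Vx',\qquad h_V(x)=g(y+\theta s).$$
The map $x\mapsto y+\theta s$ has orthonormal rows. We construct a conditional label mean $f_y(s)\in[-1,1]$ with sign $g(y+\theta s)$. Its Gaussian moments in $s$, up to degree $j$, will equal those of a constant $\bar f(y)$. Let $D=(y_2-\Gamma(y_1))/\theta$.

**Points with $|D|\ge T_j$.** Here $g(y+\theta s)=\operatorname{sign}D$ whenever $|s_1|+|s_2|<T_j$. Put $\bar f(y)=\frac12\operatorname{sign}D$ and
$$f_y(s)=\tfrac12g(y+\theta s)+P_y(s)\mathbf 1\{\|s\|\le1\},$$
where $P_y$ is the unique polynomial of degree at most $j$ that gives the required moments. The moments to be corrected tend to zero uniformly as $T_j\to\infty$. Choose $T_j$ so that $|P_y|\le1/4$ on the unit disk. Then $1/4\le|f_y|\le3/4$, and the sign is correct.

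**Points with $|D|<T_j$.** Let $\phi\in[0,2\pi)$ equal $y_1/\theta$ modulo $2\pi$. Use the area-preserving coordinates
$$s_1'=s_1+\phi,\qquad s_2'=D+s_2-\Gamma_{<j}'(y_1)s_1+2^{-j}\sin\phi.$$
For $|s_1|\le(j+2)\pi$, Taylor's theorem and the first two conditions in (11) give
$$g(y+\theta s)=\operatorname{sign}\big(s_2'-2^{-j}\sin s_1'+e\big),\qquad|e|\le2^{-j}/8.$$
Hence the sign is $(-1)^{l+1}$ on each rectangle
$$E_l=\big\{|s_1'-(l+\tfrac12)\pi|\le\pi/3,\ |s_2'|\le2^{-j}/4\big\},\qquad l=0,\dots,j+1.$$

Consider the bounded functions $\chi$ supported on these rectangles with $(-1)^{l+1}\chi\ge0$ on $E_l$. Their Lebesgue moment vectors in $s'$, up to degree $j$, form a convex cone. This cone is the whole space. Otherwise a nonzero polynomial of degree at most $j$ would have weakly alternating signs on the rectangles. On each horizontal line through them, it would weakly alternate at $j+2$ points and hence vanish identically. The polynomial would then be zero.

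Fix functions realizing plus and minus each coordinate vector. Their nonnegative combinations realize any moment vector, with supremum norm at most $C_j$ times its length.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$. Choose $\chi_y$ in this way to cancel the moments of $g(y+\theta s)\varphi(s)$. Put $\bar f(y)=0$ and
$$f_y(s)=c_j\big(g(y+\theta s)+\chi_y(s')/\varphi(s)\big).$$
The coordinate change and its inverse have coefficients bounded in terms of $j$ alone. The same is therefore true of $\sup|\chi_y/\varphi|$. For a sufficiently small $c_j$, depending only on $j$, we obtain $c_j\le|f_y|\le1$ with the correct sign.

**The noise condition.** We have $\mathbb P(|D|<T_j)\le T_j\theta\le e^{-1/c_j}$. Thus $\mathbb P(\Delta\le t)$ is zero for $t<c_j$, and is at most $e^{-1/t}$ for $c_j\le t<1/4$.

**The query bound.** Put $F_V(x)=f_y(Vx')-\bar f(y)$. Then $\|F_V\|_2\le1$, and its Hermite expansion in $s$ contains only degrees above $j$. Conditional expectation between the degree-$n$ Hermite spaces of $Vx'$ and $V'x'$ has norm at most $\|V{V'}^\top\|^n$. Consequently,
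$$|\mathbb E[F_VF_{V'}]|\le\|V{V'}^\top\|^{j+1}.$$
Two independent uniformly random matrices satisfy $\|V{V'}^\top\|>d^{-1/4}$ with probability at most $Ce^{-c\sqrt d}$ [2]. For large $d$, there is therefore a family $\mathcal V$ of $\lceil2^{d^{1/4}}\rceil$ matrices with all pairwise norms at most $d^{-1/4}$.

Let the reference distribution have conditional label mean $\bar f(y)$. For a query $\psi$, put $\tilde\psi(x)=(\psi(x,1)-\psi(x,-1))/2$. The mean of $\psi$ under instance $V$ differs from its reference mean by $\mathbb E[\tilde\psi F_V]$. Suppose the tolerance is $\tau\ge d^{-j/8}$ and this difference exceeds $\tau$ for $n$ members of $\mathcal V$. Summing over them and applying Cauchy–Schwarz gives
$$n^2\tau^2\le n+n^2d^{-(j+1)/4},$$
so $n\le2/\tau^2$. The same bound holds for differences below $-\tau$.

Fix the algorithm's random seed and answer all its queries with the reference means. If it makes at most $2^{d^{1/5}}$ queries, these answers are valid for all but $4d^{j/4}2^{d^{1/5}}=o(|\mathcal V|)$ instances. Its output is the same on all the remaining instances.

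Finally, let $3\epsilon_j=\mathbb P(g(y+\theta s)\ne g(y+\theta\tilde s))$, where $s$ and $\tilde s$ are independent standard Gaussian vectors, independent of $y$. This number is positive and does not depend on $d$. For distinct $V,V'\in\mathcal V$, the law of $(Vx',V'x')$ converges in total variation, uniformly over the pair, to that of $(s,\tilde s)$. Hence $\mathbb P(h_V\ne h_{V'})>2\epsilon_j$ for large $d$.

The common output is thus an $\epsilon_j$-recovery for at most one instance. Averaging over the seed, the success probability on a uniformly random instance is $o(1)$. ∎

## 7 Conclusions

Polynomial-time learning under Tsybakov noise extends from homogeneous halfspaces to regular multi-index classifiers on log-concave data. Besides a thin boundary, the algorithm needs Hölder differentiability at one boundary point for each index direction. For statistical query algorithms, continuous differentiability of the entire boundary is not enough. We have not optimized the exponents, and the best sample complexity attainable in polynomial time for curved boundaries remains open.

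## A Inequalities for log-concave measures

Log-concavity is preserved by linear maps, by convolution and by conditioning on a convex set. We use four further known facts.

**(F1)** An isotropic log-concave density $\varphi$ on $\mathbb R^n$ satisfies $\varphi(y)\le C_ne^{-c_n\|y\|}$, and $\varphi\ge c_n$ on $\mathbb B(0,c_n)$. For $n=1$, we have $\varphi\le1$. Any log-concave density $\varphi$ on $\mathbb R$ gives mass at most $t$ to $\{\varphi<t\max\varphi\}$ [14, 19].

**(F2)** If $X$ is log-concave and $P$ has degree at most $j$, then $\mathbb P(|P(X)|>s\|P\|_2)\le C_j\exp(-c_js^{1/j})$. In particular, each fixed $L^q$ norm of $P$ is at most $C_{j,q}\|P\|_2$. The constants do not depend on the dimension [3].

**(F3)** If $X$ is isotropic and log-concave in $\mathbb R^n$, then $\operatorname{Var}P(X)\le C\log(2n)\,\mathbb E\|\nabla P(X)\|^2$ for every polynomial $P$, with $C$ universal [15].

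**(F4)** If two bounded lower semicontinuous functions have positive integrals against a log-concave probability measure, then both have positive integrals against some log-concave probability measure on a segment, possibly a single point.

Fact (F4) is a form of the localization lemma [18]. To obtain it, convolve the measure with a small Gaussian, which keeps both integrals positive by lower semicontinuity. Then apply the lemma to the two functions multiplied by the resulting continuous density.

**Lemma 6.** *For every $j\ge1$ and $p\in(0,1)$ there is $c=c(j,p)>0$ with the following property. Let $\mu$ be a log-concave probability measure, and let $Q$ be a polynomial of degree at most $j$ with $\mu(0<Q<2)\ge p$ and $\mu(-2<Q<0)\ge p$. Then $\mu(|Q|\le\sigma)\ge c\sigma$ for all $\sigma\in(0,1]$.*

*Proof.* Suppose $\mu(|Q|\le\sigma)\le b$ with $b>0$. Apply (F4) to the two functions
$$\mathbf 1\{0<\pm Q<2\}-\frac p3-\frac p{3b}\mathbf 1\{|Q|\le\sigma\}.$$
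We obtain a log-concave probability measure $\nu$ on a segment with
$$\nu(0<\pm Q<2)>p/3,\qquad\nu(|Q|\le\sigma)<3b/p.$$
It is not a point mass. Parametrize the segment affinely so that the density of $\nu$ has maximum one. Let $I$ be the interval on which the density is at least $p/6$. Then $|I|\le6/p$, and $\nu(I)\ge1-p/6$ by (F1). Each set $I\cap\{0<\pm Q<2\}$ therefore has length at least $p/6$. In particular, $Q$ has a zero in $I$.

The Remez and Markov inequalities [22] state that, for measurable $E\subset I$ of positive length,
$$\sup_I|Q|\le(4|I|/|E|)^j\sup_E|Q|,\qquad\sup_I|Q'|\le\frac{2j^2}{|I|}\sup_I|Q|.$$
They give $\sup_I|Q'|\le C(j,p)$. Hence $|Q|\le\sigma$ on a subinterval of $I$ of length at least $c'\sigma$. It follows that $3b/p>c'\sigma p/6$, which proves the lemma. ∎
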